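# ASNP without monotonicity: an NP-rich fragment of existential second-order logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amalgamation SNP (ASNP) was proposed by Bodirsky, Knäuer, and Starke as a large fragment of NP that might have a complexity dichotomy. They asked whether every problem in NP is polynomial-time equivalent to a problem in ASNP once monotonicity is dropped. We show that it is, and we determine which amalgamation classes cause this behaviour in embedding problems. These problems ask whether a finite structure embeds into a fixed first-order reduct of a finitely bounded homogeneous structure $\mathfrak B$, where each element of $\mathfrak B$ may be taken in finitely many colours. If $\mathfrak B$ is monadically NIP, then all of them are first-order definable. Otherwise, every problem in NP is equivalent to one of them. This holds for all arities, and one can decide from the bounds of $\mathfrak B$ which case applies. No colours are needed if $\mathfrak B$ is binary and has the independence property. In particular, if P ≠ NP, then some first-order reduct of the random graph has an NP-intermediate age, although the CSPs of these reducts have a dichotomy.

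## 1 Introduction

A family of problems in NP is *NP-rich* if every problem in NP is polynomial-time equivalent to one of its members. By Ladner's theorem [17], an NP-rich family has no P versus NP-complete dichotomy unless P = NP. Feder and Vardi [13] obtained the logic MMSNP from SNP by three syntactic restrictions, and proved that lifting any one of them gives an NP-rich logic. MMSNP itself has a dichotomy [9, 13, 15, 24].

Bodirsky, Knäuer, and Starke [3] proposed a restriction of a different kind. In their logic ASNP the guessed relations are binary and range over an amalgamation class, and the sentence is monotone. ASNP has a dichotomy exactly if the Bodirsky–Pinsker conjecture holds over binary signatures. Amalgamation obstructs the usual simulations of Turing machines, since it does not allow one to force a successor relation with arbitrarily long paths to be a partial bijection. So it is natural to ask whether amalgamation alone makes the logic tame. The fourth open problem of [3] asks whether ASNP without monotonicity is NP-rich.

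We prove that it is (Corollary 1). The reason is that an input with negative information can be made to disclose the guessed relations whenever they violate a given universal sentence. Such inputs are easy, so any universal constraint can be imposed while the amalgamation class stays the same (Section 3.2).

Our main result says exactly where this leads to NP-richness (Theorem 2). Take any finitely bounded homogeneous structure, allow finitely many coloured copies of each element, and consider the embedding problems of the first-order reducts. Either all of them are first-order definable, or they are NP-rich. The dividing line is *monadic NIP*, and it is decidable (Section 5). For binary structures with the independence property we remove the colours (Section 6). This covers the random graph, the Henson graphs, and the random partial order, whose first-order reducts have CSP dichotomies [4, 5, 14]. Our reductions use negative information, and they do not settle the Bodirsky–Pinsker conjecture.

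The NP-richness theorems of Feder and Vardi [13] and of Kun and Nešetřil [16] do not require amalgamation. The recent non-dichotomy theorem for CSPs of stable $\omega$-categorical structures [1] does not require finite bounds. NP-richness can also fail for expressive logics: extensional ESO is not NP-rich unless E = NE [2].

On the model-theoretic side we rely on the characterisations of monadic NIP by Braunfeld and Laskowski [6, 8]. Our coding of graphs follows the approach of their non-structure theorems [6, 7], with the additional requirement that the graph be recovered exactly by existential formulas. For the tame case we need a well-quasi-ordering statement that they conjectured in unlabelled form [6, Conjecture 1]. We know of no published proof, so we give one for finite signatures in Appendix A. Related results for graph classes appear in [10, 11].

## 2 Embedding Problems

All signatures are finite and relational, and homogeneous structures are countably infinite. The *age* $\operatorname{Age}(\mathfrak C)$ is the class of finite structures that embed into $\mathfrak C$. The *embedding problem* of $\mathfrak C$ is to decide membership in this class. A structure is *finitely bounded* if its age is defined by finitely many forbidden substructures, its *bounds*, or equivalently by a universal sentence.

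A *first-order reduct* of $\mathfrak B$ has the same domain as $\mathfrak B$ and finitely many relations, all definable in $\mathfrak B$ without parameters. Homogeneous structures have quantifier elimination. Hence the embedding problem of a first-order reduct of a finitely bounded homogeneous structure is in NP. Polynomial-time equivalence refers to Turing reductions.

*Example 1.* The CSP of $(\mathbb Q;\operatorname{Betw})$ is NP-complete, but its age is defined by a universal sentence.

*Example 2.* Let $\mathfrak B$ be the Fraïssé limit of the finite sets with three linear orders. The embedding problem for the intersection of the three orders asks whether the input is a partial order of dimension at most three. This is NP-complete [23].

A formula $\phi(\bar x,\bar y)$ has the *independence property* if every finite bipartite graph is the graph of $\phi$ between two families of tuples. A structure has the independence property if some formula does, and is *NIP* otherwise. It is *monadically NIP* if all expansions of models of its theory by unary predicates are NIP.

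*Example 3.* The order $(\mathbb Q;<)$ and the homogeneous binary branching $C$-relation are monadically NIP. The structure $\mathfrak B$ from Example 2 is NIP but not monadically NIP. The random graph has the independence property.

For a $\sigma$-structure $\mathfrak B$, let $\mathfrak B^{(k)}$ be the structure on $B\times\{1,\dots,k\}$ with the following relations:

- the preimages of the relations of $\mathfrak B$ under the projection to $B$;
- the kernel $\sim$ of this projection;
- the $k$ unary relations $B\times\{i\}$, called *colours*.

If $\mathfrak B$ is homogeneous, finitely bounded, or binary, then so is $\mathfrak B^{(k)}$. In logical terms, passing to $\mathfrak B^{(k)}$ allows a sentence to guess unary predicates, as in monadic SNP.

## 3 Amalgamation SNP without Monotonicity

### 3.1 Defining the Logic

**Definition 1.** An *$\mathrm{ASNP}^{\pm}$ $\tau$-sentence* is an equality-free sentence $\exists\rho\,\forall\bar x\colon\phi$ where

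- $\rho$ is a finite set of binary relation symbols;
- $\phi$ is a conjunction of quantifier-free $\rho$-formulas and of formulas $S(\bar y)\Rightarrow\psi(\bar y)$ or $\neg S(\bar y)\Rightarrow\psi(\bar y)$, with $S\in\tau$ and $\psi$ a quantifier-free $\rho$-formula;
- the $\rho$-reducts of the finite models of $\forall\bar x\colon\phi$ form an amalgamation class.

Without the conjuncts $\neg S(\bar y)\Rightarrow\psi(\bar y)$, this is the logic ASNP of [3].

**Proposition 1.** *The embedding problem of a first-order reduct $\mathfrak C$ of a binary finitely bounded homogeneous structure $\mathfrak B$ is polynomial-time equivalent to a problem in $\mathrm{ASNP}^{\pm}$.*

*Proof.* We treat equality as in [3, Appendix B]. Write unary relations as binary relations that ignore their second argument. In a universal sentence defining $\operatorname{Age}(\mathfrak B)$, replace equality by a new symbol $\approx$, and add axioms saying that $\approx$ is a congruence. The finite models are the structures whose quotient lies in $\operatorname{Age}(\mathfrak B)$. They form an amalgamation class, since we can amalgamate the quotients and pull back the relations.

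For each relation $S$ of $\mathfrak C$ add the conjunct $S(\bar y)\Leftrightarrow\psi_S(\bar y)$, where $\psi_S$ is its quantifier-free definition with $\approx$ in place of equality. Also add $\mathrm{Eq}(x,y)\Leftrightarrow x\approx y$ for a new input symbol $\mathrm{Eq}$. Quantify $\approx$ and the symbols of $\mathfrak B$ existentially. An input satisfies the resulting sentence if and only if $\mathrm{Eq}$ is a congruence of the input and the quotient embeds into $\mathfrak C$. ∎

In these sentences each input relation is defined from the guessed ones. So the finite models of the first-order part form an amalgamation class even in the full signature, and our results also hold under this stricter reading of the question in [3].

### 3.2 Imposing Universal Constraints

For a finite family $\psi=(\psi_S)_{S\in\tau}$ of quantifier-free $\sigma$-formulas and a $\sigma$-structure $\mathfrak A$, let $\psi(\mathfrak A)$ be the $\tau$-structure that these formulas define on $A$.

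**Lemma 1.** *Let $\mathfrak B$ be a finitely bounded homogeneous $\sigma$-structure, and let $\mathcal U$ be the class of members of $\operatorname{Age}(\mathfrak B)$ that satisfy a universal sentence $\forall\bar x\,\theta(\bar x)$. For every $\psi$ as above, $\psi(\mathcal U)$ is polynomial-time equivalent to the embedding problem of a first-order reduct of $\mathfrak B$.*

*Proof.* Let $\mathfrak C$ have the relations defined by $\psi$ and the relations
$$\mathrm{Bad}(\bar x):\Leftrightarrow\neg\theta(\bar x),\qquad R^*(\bar x,\bar y):\Leftrightarrow\neg\theta(\bar x)\wedge R(\bar y)\quad(R\in\sigma).$$
The definitions are quantifier-free. So an input embeds into $\mathfrak C$ if and only if it arises by these definitions from some $\mathfrak A\in\operatorname{Age}(\mathfrak B)$.

Suppose that the input has a tuple $\bar a\in\mathrm{Bad}$. Then there is only one candidate for $\mathfrak A$, because $R^{\mathfrak A}$ must be $\{\bar y\mid R^*(\bar a,\bar y)\}$. Since $\mathfrak B$ is finitely bounded, this candidate can be checked in polynomial time.

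If $\mathrm{Bad}$ is empty, then the input embeds into $\mathfrak C$ if and only if all the relations $R^*$ are empty and its $\tau$-reduct lies in $\psi(\mathcal U)$. This gives both reductions. ∎

### 3.3 Monadic SNP

**Theorem 1 (Feder and Vardi [13]).** *Every problem in NP is polynomial-time equivalent to the class of finite models of a sentence $\Psi=\exists X_1,\dots,X_\ell\,\forall\bar x\colon\phi$, where the $X_i$ are unary and $\phi$ is a conjunction of clauses in which input symbols occur only negatively and equality is allowed.*

An *existential interpretation* $\mathcal I$ consists of an existential formula $\delta(x)$ for the domain and an existential formula for each relation. Substitute these formulas for the input symbols in the clauses of $\Psi$, and add the disjunct $\neg\delta(x)$ for each variable $x$ of a clause. All the substituted formulas occur negatively. Hence the statement

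> $\mathcal I(\mathfrak A)$, expanded by the restrictions of $X_1,\dots,X_\ell$, satisfies $\forall\bar x\colon\phi$

is a universal sentence about $(\mathfrak A,X_1,\dots,X_\ell)$. We regard it as true if $\mathcal I(\mathfrak A)$ is empty.

We present an input $\mathfrak D$ of $\Psi$ by its *incidence graph*, which is bipartite and labelled. The left vertices are the elements of $\mathfrak D$, with label $\mathsf{el}$, and the facts $R(\bar d)$, with label $R$. For each fact $R(\bar d)$ and each position $i$ there is a right vertex with label $i$, adjacent to the fact and to $d_i$. An existential positive interpretation $\mathcal J$, whose domain is given by the label $\mathsf{el}$, recovers $\mathfrak D$ from this graph.

## 4 The Classification

**Theorem 2.** *Let $\mathfrak B$ be a finitely bounded homogeneous structure.*

1. *If $\mathfrak B$ is monadically NIP, then for every $k$, every first-order reduct of $\mathfrak B^{(k)}$ is finitely bounded. In particular, its embedding problem is first-order definable.*
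2. *Otherwise, every problem in NP is polynomial-time equivalent to the embedding problem of a first-order reduct of $\mathfrak B^{(k)}$, for some $k$.*

### 4.1 Grids

We work in a sufficiently saturated and strongly homogeneous elementary extension $\mathfrak M$ of $\mathfrak B$. It has the same age as $\mathfrak B$.

A *grid* consists of a quantifier-free formula $\phi$, a tuple of parameters $\bar p$, tuples $\bar a_s$ (*rows*), tuples $\bar b_t$ (*columns*), and elements $c_{s,t}$ (*cells*), for $s,t\in\mathbb Q$, such that
$$\phi(\bar a_s,\bar b_t,c_{s',t'},\bar p)\iff(s,t)=(s',t').$$

**Theorem 3 (Braunfeld and Laskowski; [6, Theorem 1.1], and [8, Definition 2.12, Theorem 2.13 and its proof]).** *$\mathfrak B$ is monadically NIP if and only if $\mathfrak M$ contains no grid. In this case the following hold.*

- **(D)** *Given two mutually indiscernible infinite sequences and an element $v$, one of the sequences is indiscernible over $v$.*
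- **(T)** *If an indiscernible sequence without endpoints is indiscernible over each element of a set $V$, then it is indiscernible over $V$.*

A family of rows, columns, and cells is *regular* if types over $\bar p$ are preserved by all order-preserving changes of the row indices and of the column indices. By the product Ramsey theorem and compactness, every grid yields a regular grid with tuples of the same lengths.

Suppose that there is a grid, and fix a regular one with $|\bar a_s|+|\bar b_t|$ minimal among all grids. Rows and columns are non-empty. Moreover, their entries, the cells, and the parameters may be taken to be pairwise distinct. Indeed, by regularity, a coincidence involving a cell would identify two cells. Any other coincidence involving a row or a column would make a coordinate redundant or constant, and a constant coordinate could be moved to $\bar p$.

We re-index the rows and the columns by the lexicographic order on $\mathbb Q\times\mathbb Q$, and abbreviate the index $(0,s)$ to $s$. Let $G$ be the set of all entries $a_s^i$, $b_t^j$ and all cells $c_{s,t}$, for $s,t\in\mathbb Q$. For $g\in G$ and $n\in\mathbb Q$, let $g[n]$ be obtained from $g$ by replacing each index $(0,s)$ by $(n,s)$. For $G_0\subseteq G$, call $\nu\colon G_0\to\mathbb Q$ *admissible* if $g\mapsto g[\nu(g)]$ preserves types over $\bar p$.

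The formula $\phi$ may also hold for tuples that mix entries from different rows. The next lemma lets us exclude such tuples by an existential formula.

**Lemma 2.** *There is a finite $G_0\subseteq G$, containing $\bar a_0$ and $\bar b_0$, such that every admissible map on $G_0$ is constant on $\bar a_0$ and constant on $\bar b_0$.*

*Proof.* By symmetry it suffices to treat $\bar a_0$. By regularity, admissibility depends only on the weak linear order induced by $\nu$. So if the statement fails, compactness gives an admissible $\nu\colon G\to\mathbb Q$ that is not constant on $\bar a_0$.

Order-preserving re-indexing preserves admissibility. By the product Ramsey theorem and compactness, we may therefore assume that the weak order is *invariant* under all order-preserving re-indexings of the columns, and under those of the rows that fix $0$.

**Claim 1.** Suppose that $\nu(c_{s',t'})=n$ for all $t'$ and all $s'$ in an open interval around $s$. Then $\nu$ has the value $n$ on $\bar a_s$ and on every $\bar b_t$.

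Let $\bar a,\bar b$ be the images of $\bar a_s,\bar b_t$ under $g\mapsto g[\nu(g)]$. For $s'$ in the interval, $\phi(\bar a,\bar b,c_{s',t'}[n],\bar p)$ holds exactly if $(s',t')=(s,t)$. Suppose that some entries have a value other than $n$, and add their images to the parameters. These images are fixed by all re-indexings that move only indices of the form $(n,\cdot)$. By regularity, the remaining coordinates of the rows and columns with indices $(n,\cdot)$ form a grid with the cells $c_{s',t'}[n]$. This contradicts minimality.

**Claim 2.** $\nu$ is constant on the cells.

Let $A_i$ be the convex hull of $\{\nu(a^i_s)\mid s>0\}$, and let $B_j$ be the convex hull of $\{\nu(b^j_t)\mid t\in\mathbb Q\}$.

Every value $\nu(c_{s,t})$ lies in some $B_j$. Otherwise, by invariance, the order type of the column indices in the image of $(\bar a_s,\bar b_{t'},c_{s,t})$ would not depend on $t'$. Then neither would the truth value of $\phi$, a contradiction. In the same way, for $s>0$ the value $\nu(c_{s,t})$ lies in some $A_i$.

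Choose $i,j$ with $n:=\nu(c_{1,0})\in A_i\cap B_j$. By invariance, $\nu(a^i_s)$ and $\nu(b^j_t)$ compare in the same way for all $s>0$ and all $t$. Since the two hulls meet, $A_i=B_j=\{n\}$. By invariance again, $\nu(c_{s,t})=n$ for all $s>0$ and all $t$. Claim 1 now shows that all the hulls $B_{j'}$ equal $\{n\}$. Hence every cell has the value $n$.

The two claims imply that $\nu$ is constant on $\bar a_0$, a contradiction. ∎

### 4.2 The NP-Rich Case

A structure is *$k$-coloured* if it is expanded by a partition into $k$ unary relations.

**Lemma 3.** *Suppose that $\mathfrak B$ is not monadically NIP, and fix the signature of $\Psi$. There are a number $k$ and an existential interpretation $\mathcal I$ with the following property. From an incidence graph $H$ one can compute in polynomial time a $k$-coloured member $\mathfrak A$ of $\operatorname{Age}(\mathfrak B)$ with $\mathcal I(\mathfrak A)\cong H$.*

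*Proof.* Let the vertices of $H$ be $1,\dots,n$, and take $G_0$ from Lemma 2. Let $\mathfrak A$ be the substructure of $\mathfrak M$ on the following elements:

- the parameters, each with a colour of its own;
- the element $g[v]$, for each $g\in G_0$ and each vertex $v$, coloured by $g$ and the label of $v$;
- the cell with indices $(u,0),(v,0)$, for each edge from a left vertex $u$ to a right vertex $v$, coloured $*$.

By regularity, the relations of $\mathfrak A$ can be read off a fixed finite table of order types.

Call a tuple $(\bar q,(x_g)_{g\in G_0})$ a *copy* if it has the same $\sigma$-type as $(\bar p,G_0)$, the tuple $\bar q$ has the colours of $\bar p$, and the colour of each $x_g$ has first component $g$. This is a quantifier-free condition. The elements $g[v]$ for a fixed $v$ give a copy. Conversely, every copy in $\mathfrak A$ has the form $x_g=g[\nu(g)]$ for an admissible $\nu$. By Lemma 2, its $\bar a_0$-part is a row $\bar a_0[u]$ and its $\bar b_0$-part is a column $\bar b_0[v]$.

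Represent a left vertex $u$ by the first entry of $\bar a_0[u]$, and a right vertex $v$ by the first entry of $\bar b_0[v]$. The colours define the representatives and their labels. Put an edge from $x$ to $y$ if there exist a copy whose $\bar a_0$-part $\bar x$ starts with $x$, a copy whose $\bar b_0$-part $\bar y$ starts with $y$, and an element $z$ of colour $*$ with $\phi(\bar x,\bar y,z,\bar q)$. By the definition of a grid, these are exactly the edges of $H$. ∎

*Proof of Theorem 2(2).* Given a problem in NP, take $\Psi$ from Theorem 1 and $k,\mathcal I$ from Lemma 3. Let $\mathcal K$ be the class of $k$-coloured $\mathfrak A\in\operatorname{Age}(\mathfrak B)$ with $\mathcal J(\mathcal I(\mathfrak A))\models\Psi$. As $\mathfrak B$ is finitely bounded, $\mathcal K$ reduces to the problem defined by $\Psi$. Lemma 3 gives the converse reduction.

Let $k'=k2^\ell$. Read a colour of $\mathfrak B^{(k')}$ as one of the $k$ colours together with truth values for $X_1,\dots,X_\ell$. Let $\mathcal U$ consist of those $\mathfrak A\in\operatorname{Age}(\mathfrak B^{(k')})$ in which $\sim$ is equality and $X_1,\dots,X_\ell$ witness $\Psi$ in $\mathcal J(\mathcal I(\mathfrak A))$. The interpretation $\mathcal J\circ\mathcal I$ is existential, so this condition is universal by Section 3.3.

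Let $\psi$ retain only the $\sigma$-relations and the $k$ colours. Then $\psi(\mathcal U)=\mathcal K$, and Lemma 1 applies. ∎

### 4.3 The Tame Case

Let $\Lambda$ be a well-quasi-order (wqo). We compare finite structures with labels from $\Lambda$ by embeddings that send each element to an element with a greater or equal label. A class is *labelled wqo* if its $\Lambda$-labelled members are well-quasi-ordered for every wqo $\Lambda$. The next theorem is proved in Appendix A.

**Theorem 4.** *The age of a monadically NIP homogeneous structure with a finite relational signature is labelled wqo.*

*Proof of Theorem 2(1).* A $\Lambda$-labelled finite subset of $\mathfrak B^{(k)}$ can be viewed as a finite subset of $\mathfrak B$ with labels from the wqo $(\Lambda\cup\{\bot\})^k$. Here $\bot$ marks a missing copy and is incomparable to the other labels. So $\operatorname{Age}(\mathfrak B^{(k)})$ is labelled wqo by Theorem 4. By quantifier elimination, the same holds for the age of each first-order reduct.

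By a theorem of Pouzet [20] (see also [19, Theorem 5.1]), a class of finite structures with a finite signature that is closed under substructures and labelled wqo has finitely many bounds. ∎

## 5 Deciding the Dividing Line

**Theorem 5.** *There is an algorithm that, given the bounds of a finitely bounded homogeneous structure $\mathfrak B$, decides which case of Theorem 2 applies.*

*Proof.* Let $r\ge2$ bound the arities, and let $m>r$ bound the sizes of the forbidden structures.

A regular family is a grid, for some $\phi$, if and only if the type of $c_{0,0}$ over $\bar a_0\bar b_0\bar p$ differs from the types of the eight other cells $c_{s,t}$ with $s,t\in\{-1,0,1\}$. Each difference is witnessed by an atomic formula. So if there is a grid, then there is a regular one with $|\bar a_0\bar b_0\bar p|\le8r$.

Such a grid restricts to a regular family in a member of $\operatorname{Age}(\mathfrak B)$, with $m$ rows and $m$ columns, that shows the eight differences. Conversely, given such a finite family, define the atomic formulas on a family indexed by $\mathbb Q$ according to the order types of the indices. The axioms of equality and the bounds involve at most $m$ elements, so they are respected. The resulting structure embeds into $\mathfrak M$ and yields a grid.

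It therefore suffices to inspect finitely many finite structures. ∎

## 6 Application: The Random Graph and Its Relatives

**Theorem 6.** *Let $\mathfrak B$ be a binary finitely bounded homogeneous structure with the independence property. Then the embedding problems of the first-order reducts of $\mathfrak B$ itself are NP-rich.*

*Proof.* Take $\Psi$ from Theorem 1. We replace the colours by types over a substructure that occurs only once.

**Claim 1.** There are types $p_0\ne p_1,q,q'$ of pairs of distinct elements with the following property. For every finite bipartite graph $H$ with linearly ordered sides, $\operatorname{Age}(\mathfrak B)$ contains a structure $\mathfrak B[H]$ on the vertices of $H$ in which

- increasing pairs have type $q$ on the left side and $q'$ on the right side;
- left–right pairs have type $p_1$ if they are edges, and type $p_0$ otherwise.

By quantifier elimination, some atomic formula has the independence property. Hence there are an indiscernible sequence $(y_t)_{t\in\mathbb N}$ of elements and an element $x$ such that the type of $(x,y_t)$ changes infinitely often [22, Chapter 2]. Pass to a subsequence on which it alternates between two types $p_0,p_1$. By indiscernibility, each finite pattern of these two types on an initial segment is realised by some element.

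Given $n$, take $N$ large. Assign subsets of $\{1,\dots,N\}$ to the first $n2^N$ terms by listing all subsets $n$ times over. Choose $x_i$ to have type $p_1$ to the terms whose subset contains $i$, and type $p_0$ to the other terms. By Ramsey's theorem, there are $n$ elements $x_i$ whose increasing pairs all have the same type $q$. Picking one suitable term from each of the $n$ listings realises any $H$ with $n$ vertices on each side. One type $q$ works for infinitely many $n$, which proves the claim.

Now let $F$ be a bipartite graph with $m$ vertices on each of its ordered sides. Designate some of its vertices as *pins*. There is one pin for each label of the incidence graphs, on the side opposite to that label, and there are $\ell$ *secret pins* $z_1,\dots,z_\ell$ on the right. An *extension* of $F$ adds new vertices after those of $F$ so that

- their neighbours in $F$ are pins;
- each new right vertex has at most two new neighbours.

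**Claim 2.** For large $m$ there is a graph $F$ such that, for every extension $H$, the inclusion is the only embedding of $\mathfrak B[F]$ into $\mathfrak B[H]$.

We adapt the proof that random graphs are asymmetric [12]. Choose the edges of $F$ independently with probability $1/2$. Consider an injection $f$ into an extension that moves exactly $j\ge1$ vertices, and delete the new vertices outside its image. There are $m^{O(j)}$ possibilities for $f$ together with the new part of the extension. Fix one of them.

At least $jm/2-j$ left–right pairs $e$ of $F$ satisfy $f(e)\ne e$ as sets. If $f$ is an embedding, then the random bit of such a pair is determined by the type of $f(e)$. This type depends on no random bit except possibly that of $f(e)$. Since $f$ is injective on pairs, we can select a third of these pairs so that none is mapped to a selected pair. Conditioning on all other bits shows that $f$ is an embedding with probability at most $2^{-j(m-2)/6}$. For large $m$ we have $\sum_{j\ge1}m^{O(j)}2^{-j(m-2)/6}<1$, and the claim follows.

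Fix such an $F$. An *anchor* in a structure $\mathfrak A$ is an embedding of $\mathfrak B[F]$, viewed as a tuple $\bar e$. Relative to an anchor we make the following quantifier-free definitions.

- An element outside $\bar e$ has *label* $\lambda$ if its type over the entries other than the secret pins is that of a new vertex adjacent only to the pin for $\lambda$.
- There is an *edge* from $x$ to $y$ if $x$ has a left label, $y$ has a right label, and $(x,y)$ has type $p_1$.
- For $x$ with label $\mathsf{el}$, the pair $\{x,z_i\}$ is *secret*, and $X_i(x)$ holds if $(x,z_i)$ has type $p_1$.

Distinct labels give distinct types. For labels on opposite sides, note that a labelled left vertex has both $p_0$ and $p_1$ towards the right side of $F$, whereas a new right vertex has a constant type towards it.

A *switch* of $\mathfrak A$ reassigns the types $p_0,p_1$ to the secret pairs arbitrarily. It changes neither labels nor edges. Let $\mathcal U_0$ consist of those $\mathfrak A\in\operatorname{Age}(\mathfrak B)$ that either have no anchor, or have exactly one anchor and satisfy the following:

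- all secret pairs have type $p_0$ or $p_1$;
- every switch lies in $\operatorname{Age}(\mathfrak B)$ and has no other anchor.

This class is closed under substructures and switches. Failure of membership is witnessed by a substructure of bounded size, so $\mathcal U_0$ is defined by a universal sentence. Let $\mathcal U\subseteq\mathcal U_0$ be given by the further universal condition that, if there is an anchor, then $X_1,\dots,X_\ell$ witness $\Psi$ in the structure that $\mathcal J$ decodes from the labelled graph.

Let $\psi$ consist of the formula "$\bar e$ is an anchor" and, for each type $p$ of pairs, the formula "$\bar e$ is an anchor, $\{x,y\}$ is not secret, and $(x,y)$ has type $p$".

**Claim 3.** $\psi(\mathcal U)$ is polynomial-time equivalent to the problem defined by $\Psi$.

By Claim 2, $\mathcal U$ has members of every size without an anchor. So an input that lists no anchor lies in $\psi(\mathcal U)$ exactly if all its relations are empty.

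An input that lists an anchor determines its possible preimages in $\mathcal U_0$ up to switching. Compute the candidate in which all secret pairs have type $p_0$, and reject unless it is a preimage in $\mathcal U_0$. Otherwise, the preimages in $\mathcal U_0$ are exactly its switches. One of them lies in $\mathcal U$ if and only if the decoded structure satisfies $\Psi$.

Conversely, given $\mathfrak D$, add its incidence graph to $F$ and join each new vertex to the pin for its label. This gives an extension $H$. All switches of $\mathfrak B[H]$ come from extensions, so $\mathfrak B[H]\in\mathcal U_0$ by Claims 1 and 2. Hence $\psi(\mathfrak B[H])\in\psi(\mathcal U)$ if and only if $\mathfrak D\models\Psi$.

The theorem follows from Claim 3 and Lemma 1. ∎

**Corollary 1.** *$\mathrm{ASNP}^{\pm}$ is NP-rich. If P ≠ NP, then the random graph has a first-order reduct whose embedding problem is in NP, but neither in P nor NP-complete.*

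*Proof.* Apply Theorem 6 to the random graph, and use Proposition 1 and Ladner's theorem. ∎

## 7 Conclusion and Open Problems

Amalgamation does not limit the complexity of SNP sentences once monotonicity is dropped. For embedding problems with colours, the only protection against NP-richness is monadic NIP, and it makes all these problems first-order definable. The following questions remain.

1. Can one always take $k=1$ in Theorem 2(2)? We have shown this only for binary structures with the independence property.
2. The arities of our reducts depend on the simulated problem. Are the embedding problems still NP-rich if the reduct must be a graph?
3. Sentences of $\mathrm{ASNP}^{\pm}$ need not define the input from the guessed relations, and so they also express CSPs. Is there a monadically NIP structure over which these more general sentences are NP-rich?

## A Proofs for Monadically NIP Structures

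We prove Theorem 4. Let $\mathfrak B$ be homogeneous and monadically NIP, with arities at most $r$, where $r\ge2$. We work in $\mathfrak M$ and use (D) and (T) from Theorem 3. We write $\bar u\equiv_A\bar v$ if the two tuples have the same type over $A$. This can be tested on $r$ entries and $r$ parameters at a time. Type-preserving maps between countable sets extend to automorphisms.

### A.1 Lines

A *line* is an indiscernible sequence of distinct elements of order type $\mathbb Q$. We write $+$ for concatenation. For a line $I$, let $V(I)$ be the set of elements over which $I$ is indiscernible, and let $W(I)$ be its complement.

Clearly $I\subseteq W(I)$. By (T), $I$ is indiscernible over $V(I)$. If $I$, $J$, and $I+J$ are lines, then $W(I)\cap W(J)=\emptyset$ by (D).

**Lemma 4.** *For every line $P$ there is a finite $C\subseteq W(P)$ such that, for all lines $I\supseteq P$ and all tuples $\bar u,\bar v$ from $V(I)$, the relation $\bar u\equiv_C\bar v$ implies $\bar u\equiv_{W(I)}\bar v$.*

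*Proof.* Fix $P_0\subseteq P$ of size $2r^2$. Let $\theta(\bar u,\bar v)$ say that there is an $r$-tuple $\bar w$ with $\bar u\not\equiv_{\bar w}\bar v$ such that, over each entry of $\bar w$, two increasing $r$-tuples from $P_0$ have different types. This is a first-order formula over $P_0$, and any such $\bar w$ lies in $W(P)$.

If $\bar u,\bar v$ are from $V(I)$ and $\bar u\not\equiv_{W(I)}\bar v$, then $\theta(\bar u,\bar v)$ holds. Indeed, some $r$-tuple $\bar w$ from $W(I)$ distinguishes them, and at most $2r^2$ elements of $I$ witness that its entries are in $W(I)$. An automorphism fixing $\bar u\bar v$ moves these elements into $P_0$, preserving their order.

It therefore suffices to show that the $r$-tuples from $V(P)$ have finitely many types over $W(P)$. We can then choose $C$ to separate these types.

Suppose not. Ramsey's theorem and compactness give a sequence $(\bar v_s)_{s\in\mathbb Q}$ of tuples from $V(P)$, indiscernible over $P$, with $\theta(\bar v_0,\bar v_1)$. By (T), this sequence and $P$ are mutually indiscernible. Take $\bar w$ witnessing $\theta(\bar v_0,\bar v_1)$. By (T), there is an entry $w$ of $\bar w$ over which $(\bar v_s)$ is not indiscernible. Since $w\in W(P)$, this contradicts (D). ∎

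Part (b) of the next lemma is a form of Simon's result on distal sequences in dp-minimal theories [21].

**Lemma 5.** *Let $I_1$, $I_3$, and $I=I_1+J+I_3$ be lines, and let $v\in V(I_1+I_3)$. Then $v\in V(I)$ in each of the following cases:*

- *(a) $J$ is a line and $v\in V(J)$;*
- *(b) $I$ is not totally indiscernible.*

*Proof.* (a) Split $J$ into lines $J_1+J_2$. By (D) and symmetry we may assume that $v\in V(I_1+J_1)$. By (T), $J$ is indiscernible over $I_1I_3v$, and $I_1+J_1$ is indiscernible over $I_3v$. So an increasing tuple from $I$ can be moved first into $I_1+J_1+I_3$, and then into $I_1+I_3$, without changing its type over $v$.

(b) Suppose that $v\in W(I)$. Split into lines $I_1=A+K_1$ and $I_3=K_3+A'$ so that $v\in W(K)$, where $K=K_1+J+K_3$. Put $K^\circ=K_1+K_3$.

We have $K\subseteq W(K^\circ)$. Indeed, if $K^\circ$ were indiscernible over some $b\in J$, then we could move an entry of a tuple across $b$ without changing the type. Adjacent transpositions would preserve types, and $I$ would be totally indiscernible.

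Take an automorphism that fixes $v$ and maps $A$ onto $K^\circ$ and $K^\circ$ onto $A'$, preserving the order. Let $K'$ be the image of $K$. Then $K^\circ+K'$ and $K+A'$ are lines, so
$$K\subseteq W(K^\circ)\subseteq V(K')\quad\text{and}\quad K'\subseteq W(A')\subseteq V(K).$$
By (T), $K$ and $K'$ are mutually indiscernible. But $v\in W(K)\cap W(K')$, contradicting (D). ∎

### A.2 Cones

Fix a line $P$ and a set $C$ as in Lemma 4. Tuples from $V(P)$ with the same type over $C$ are conjugate under an automorphism that fixes $P\cup C$.

An *end extension* of a line $I$ is a line $I+Q$, where $Q$ is a line or empty. Let $U(I)$ be the set of all $v\in V(I)$ that lie in $W(I')$ for some end extension $I'$ of $I$. A *cone* is a set $U(I)$ for an end extension $I$ of $P$.

Put $D=U(P)$ and $Z=V(P)\setminus D$. Automorphisms fixing $P$ preserve $D$ and $Z$ and permute the cones. Let $I$ be an end extension of $P$. For $v\in V(I)$, some automorphism fixes $v$ and maps $P$ onto $I$. Hence
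$$U(I)=V(I)\cap D\quad\text{and}\quad V(I)=U(I)\cup Z.$$
It follows, by treating one element at a time, that every finite subset of $D$ lies in $W(I')$ for some end extension $I'$ of $I$.

Call a set *universal* if it contains a copy over $C$ of every finite tuple from $D$.

**Lemma 6.**

- *(a) Every cone is universal.*
- *(b) Tuples from a cone with the same type over $C$ have the same type over the complement of the cone.*
- *(c) If $P$ is totally indiscernible, then the intersection of any two cones is universal.*
- *(d) Otherwise, any two cones are nested or disjoint.*

*Proof.* Let $I=P+Q$ and $I'=P+Q'$ be end extensions of $P$.

(a) Some automorphism maps $P$ onto $I$. So the $n$-tuples from $V(I)$ have as many types over $W(I)$ as the $n$-tuples from $V(P)$ have over $W(P)$. By Lemma 4, both numbers count types over $C$, and they are finite. Hence $V(I)$ realises every type over $C$ that $V(P)$ realises. A copy in $V(I)$ of a tuple from $D$ again lies in $D$.

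(b) Let $\bar u\equiv_C\bar u'$ be from $U(I)$, let $\bar w$ be from $W(I)$, and let $\bar z$ be from $Z$. By Lemma 4, an automorphism $g$ fixing $PC\bar w$ maps $\bar u$ to $\bar u'$. Choose an end extension $I''$ of $I$ with $\bar u'$ in $W(I'')$. The tuples $\bar z\equiv_Cg\bar z$ lie in $Z\subseteq V(I'')$, so they have the same type over $\bar u'\bar w$. Thus
$$\bar u\bar w\bar z\equiv\bar u'\bar w\,g\bar z\equiv\bar u'\bar w\bar z.$$

(c) By compactness there is a line $R$ such that $I+R$ and $I'+R$ are lines: any finitely many of these conditions are satisfied by elements of $P$.

Given $n$, choose a finite $Y\subseteq D$ that realises all types over $W(P)$ of $n$-tuples from $D$. Then $Y\subseteq W(P+R_0)$ for some line $R_0$. After applying an automorphism fixing $P$ to $Y$ and $R_0$, we may assume that $R_0=R$.

Suppose that some $y\in Y$ lies in $W(I)$. Split $P$ into lines $P_1+P_2$. Since $P$ is indiscernible over $QRy$, we have $y\in W(P_1+Q)\cap W(P_2+R)$. These two lines are disjoint parts of the totally indiscernible line $I+R$, which contradicts (D). So $Y\subseteq U(I)$, and likewise $Y\subseteq U(I')$.

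(d) We first show the following.

**Claim.** If infinitely many elements of $I'$ lie in $V(I)$, then $V(I')\subseteq V(I)$.

Let $R\subseteq Q'$ be the sequence of these elements, and let $v\in V(I')$. Then $P+R$ is indiscernible over $v$. Also $I+R$ is indiscernible, because $I$ is indiscernible over $R$. By compactness we can replace $R$ by a line with these two properties. Lemma 5(b), applied to $P+Q+R$, gives $v\in V(I)$.

Now let $y\in U(I)\cap U(I')$. We may assume that $Q'$ is non-empty. By the claim, we may also assume that some final segment $Q''$ of $Q'$ is a line contained in $W(I)$. By Lemma 5(b), $V(I')=V(P+Q'')$. So Lemma 4 gives:

> $(*)$ For $z\in V(I)$, membership in $V(I')$ depends only on the type of $z$ over $C$.

Choose an end extension $I+R$ with $y\in W(I+R)$, and by (a) choose $y^*\in U(I+R)$ with $y^*\equiv_Cy$. By $(*)$, $y^*\in V(I')$, and hence $y\equiv_{W(I')}y^*$.

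For every line $R'$ that is a final segment of $R$, Lemma 5(b) shows that $P+R'$ is indiscernible over $y^*$ but not over $y$. Thus $R'\not\subseteq W(I')$. The claim now gives $V(I+R)\subseteq V(I')$. Since $U(I+R)$ is universal, $(*)$ implies $U(I)\subseteq U(I')$. ∎

### A.3 Well-Quasi-Ordering

A family of finite subsets of $\mathfrak M$ is *labelled wqo over $A$* if it is labelled wqo with respect to maps that preserve types over $A$. A triple $\bar y$ *continues* a sequence $I$ if $I+\bar y$ is indiscernible. With $P$ and $C$ as above, call a finite subset of $V(P)$ *prime* if it contains no triple that continues $P$.

**Lemma 7.** *Let $\mathcal X$ be a family of finite subsets of $V(P)$ that is closed under subsets. If its prime members are labelled wqo over $C$, then so is $\mathcal X$.*

*Proof.* All embeddings in this proof are over $C$. We use two observations.

(i) If $(y_1,y_2,y_3)$ continues $P$, then some cone contains $y_2,y_3$ but not $y_1$. To see this, extend the sequence to a line $P+Q+R$ with $y_1\in Q$ and $y_2,y_3\in R$, and take $U(P+Q)$.

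(ii) Let $U,U'$ be cones with universal intersection, and let $T$ be disjoint from both. If $e$ embeds a finite $Y\subseteq U$ into $U'$, then $e\cup\mathrm{id}_T$ is an embedding. To see this, choose a copy of $Y$ in $U\cap U'$ and apply Lemma 6(b) twice.

Suppose that the lemma fails, and take a minimal bad sequence $(X_n)$ of labelled members of $\mathcal X$. As in Nash-Williams' argument [18], the family $\mathcal D$ of proper labelled subsets of the $X_n$ is wqo. Only finitely many $X_n$ are prime, and we discard them.

Suppose first that $P$ is totally indiscernible. By (i), each $X_n$ splits into non-empty sets $X_n\cap U_n$ and $X_n\setminus U_n$ for a cone $U_n$. There are $m<n$ such that both parts of $X_m$ embed into the corresponding parts of $X_n$. After moving $X_m$ and $U_m$ by an automorphism fixing $P\cup C$, the embedding of $X_m\setminus U_m$ is an inclusion. By (ii) and Lemma 6(c), $X_m$ embeds into $X_n$, a contradiction.

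Otherwise, use Lemma 6(d) to partition $X_n$ into its maximal non-empty proper subsets of the form $X_n\cap U$, for cones $U$, and the remaining singletons. Choose a transversal $S_n$ of this partition. By (i), $S_n$ is prime. Label each $y\in S_n$ by its part, which is a member of $\mathcal D$, and by one of two incomparable marks recording whether the part comes from a cone.

We obtain $m<n$, an embedding $f\colon S_m\to S_n$, and embeddings $e_y$ of the part of $y$ into the part of $f(y)$. Replace the assignment $y\mapsto f(y)$ by $e_y$, for one $y$ at a time. Nothing changes at the remaining singletons.

At any other $y$, we may assume as before that the current embedding is an inclusion. The cones defining the two parts then both contain $y$, so they are nested, and they avoid the rest of the current domain. By (ii), the new map is an embedding. In the end we obtain an embedding of $X_m$ into $X_n$ that respects the labels, a contradiction. ∎

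Call a family *tame* if it is labelled wqo over every finite set. For finite $A$, an *$A$-family* is a family of finite subsets of $\mathfrak M$ that is closed under subsets and under automorphisms fixing $A$.

**Lemma 8.** *There is a number $N$ with the following property. Let $\mathcal H$ be an $A$-family, and let $\bar a$ be an increasing $2N$-tuple of a line, with entries in $A$. If the members of $\mathcal H$ that contain no triple continuing $\bar a$ form a tame family, then $\mathcal H$ is tame.*

*Proof.* Write $\bar a=\bar a^-\bar a^+$ with $|\bar a^-|=|\bar a^+|=N$. We choose $N\ge r$ so that the following holds:

> If $P$ is a line, $\bar a^-+P+\bar a^+$ is indiscernible, and a triple $\bar y$ from $V(P)$ continues $\bar a$, then $\bar y$ continues $P$.

In a counterexample, increasing $r$-tuples from $\bar a^-$ and from $P$ have different types over $\bar y$. If there were counterexamples for all $N$, then compactness would give a line $I_1+P+I_3$ that is not indiscernible over $\bar y$, although $P$ and $I_1+I_3$ are. This contradicts Lemma 5(a) and (T). So $N$ exists.

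Fix a finite $E\supseteq A$, and let $X\in\mathcal H$. In a line through $\bar a$, choose more than $|X\cup E|$ disjoint open intervals between $\bar a^-$ and $\bar a^+$. By (D), one of them, say $P$, satisfies $X\cup E\subseteq V(P)$. Since $P$ is indiscernible over $E$, there are only finitely many such $P$ up to automorphisms fixing $E$. So it suffices to fix one of them and to show that the members of $\mathcal H$ inside $V(P)$ are labelled wqo over $E$.

Let $\mathcal X$ consist of all subsets of the sets $X\cup E$, for these members $X$, and take $C$ from Lemma 4. If $Y\in\mathcal X$ is prime, then $Y\setminus E$ belongs to $\mathcal H$ and contains no triple continuing $\bar a$. These sets are labelled wqo over $E\cup C$ by assumption, and there are finitely many possibilities for $Y\cap E$.

Hence the prime members of $\mathcal X$ are labelled wqo over $C$, and by Lemma 7 so is $\mathcal X$. Giving each element of $E$ a private mark, which also records whether it belongs to $X$, finishes the proof. ∎

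*Proof of Theorem 4.* We show that the family $\mathcal H_0$ of all finite subsets of $\mathfrak M$ is tame. Suppose that it is not.

If an $A$-family $\mathcal H$ is not tame, then for some $x\notin A$ the $(A\cup\{x\})$-family
$$\mathcal H^x=\{X\mid X\cup\{x\}\in\mathcal H\}$$
is not tame. Indeed, take a bad sequence over a finite $E\supseteq A$. Infinitely many of its members contain elements outside $E$ with the same type over $E$. After applying automorphisms fixing $E$, these members contain the same element $x$.

We construct distinct elements $x_0,x_1,\dots$ and families $\mathcal H_k$ that are not tame, where $\mathcal H_k$ is a $\{x_0,\dots,x_{k-1}\}$-family. Given $\mathcal H_k$, choose $x_k$ as above. Then apply Lemma 8 successively to each of the finitely many $2N$-tuples from $\{x_0,\dots,x_k\}$ that are increasing in some line. This gives a family $\mathcal H_{k+1}\subseteq\mathcal H_k^{x_k}$ that is not tame and whose members contain no triple continuing any of these tuples. By downward induction on $k$, we have $\{x_k,\dots,x_l\}\in\mathcal H_k$ for all $k\le l$.

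By Ramsey's theorem, $(x_k)$ has an infinite indiscernible subsequence. Its first $2N$ terms form an increasing tuple $\bar a$ of a line. Let $x_{k-1}$ be the last entry of $\bar a$. The next three terms of the subsequence continue $\bar a$ and form a member of $\mathcal H_k$. This contradicts the choice of $\mathcal H_k$. ∎
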